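# The $n\varepsilon^{-2}$ bound for smooth nonconvex black box optimization is optimal in every dimension $n\ge100$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei and Neumaier consider a black box problem solved once a point is found whose function value is no worse than the highest value, up to the initial one, taken at points with gradient norm $\le\varepsilon$. For their stochastic line search method they state a bound of $O(n\varepsilon^{-2})$ function evaluations. This paper shows that, for smooth nonconvex functions, no method improves this order.

Let $L$ be the Lipschitz constant of the gradient, $D$ a bound on the initial optimality gap, and $\kappa=LD\varepsilon^{-2}$. If $n\ge100$ and $\kappa$ exceeds an absolute constant, every randomized algorithm with success probability above $2^{-n}\kappa^{-1/2}$ needs $\Omega(n\kappa)$ exact function values. No relation between $n$ and $\varepsilon$ is assumed. The previous bound of this order concerns finding a small gradient and requires $n\gtrsim\kappa\log\kappa$.

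The bound persists when each query returns the function on a whole line. For affine subspaces of dimension $d\le n/20$, the complexity is $\Theta(n\kappa/(d+1))$.

**Keywords:** Derivative-free optimization, lower complexity bounds, randomized algorithms, line search, subspace search.

**MSC Classification:** primary 90C56; secondary 90C60

## 1 Introduction

We ask how much information is needed to make progress in minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ whose values can be computed exactly, but whose gradient $g$ is not available.

The method *VSBBO* of Kimiaei & Neumaier [10] searches along coordinate, quasi-Newton, subspace, random and cumulative directions, and extrapolates along successful ones. The complexity stated for it in the nonconvex case is $O(n\varepsilon^{-2})$, as for the methods of Gratton et al. [8] and Nesterov & Spokoiny [11].

Three features of the setting in [10] might leave room for a better bound. Its goal concerns only a function value. A line search may learn much more than a single evaluation. Finally, the dimension is fixed while the accuracy increases, so that global search may eventually pay off. We show that for $n\ge100$ these features, even together, gain at most a constant factor in the worst case.

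### 1.1 Complexity

We use the Euclidean norm, to which the scaled norms of [10] reduce by a change of variables. The starting point is $0$, and we write $f_0:=f(0)$ and $\widehat f:=\inf f$. The goal of [10] is a point $x_{\rm best}$ with
$$f(x_{\rm best})\le f_\varepsilon:=\sup\{f(x)\mid f(x)\le f_0,\ \|g(x)\|\le\varepsilon\}.\tag{1}$$
Every point with $f(x)\le f_0$ and $\|g(x)\|\le\varepsilon$ satisfies (1), but a point satisfying (1) may have a large gradient. Our assumptions are:

(A1) $f$ is differentiable, and $g$ is Lipschitz continuous with constant $L$.

(A2) $f_0-\widehat f\le D$.

Where stated, we also assume:

(A3) $\|g(x)\|\le G$ for all $x$.

We put $\kappa:=LD\varepsilon^{-2}$.

A **query of dimension $d$** names $d+1$ points and receives the restriction of $f$ to their affine hull. For $d=0$ this is a function evaluation. For $d=1$ it contains the outcome of every possible search along a line, including exact global minimization. An algorithm chooses its queries and its output as measurable functions of the earlier answers and a random seed. It may know all the parameters, and its output need not have been queried.

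Table 1 lists the closest known lower bounds. All of them concern randomized algorithms and the goal $\|g\|\le\varepsilon$.

| source | oracle | dimension | lower bound |
|---|---|---|---|
| Carmon et al. [4] | values and derivatives | polynomially large in $\kappa$ | $\Omega(\kappa)$ |
| the preprint [7] | values and gradients | fixed $n\ge6$ | order $\varepsilon^{-2}$ |
| Xia & Yuan [13] | exact values | $n\ge C\kappa\log\kappa$ | $\Omega(n\kappa)$ |

Table 1: Known lower bounds in the nonconvex case

The first two bounds cannot contain a growing factor $n$, since gradient descent needs only $O(\kappa)$ gradients. The third has this factor, but for given $n$ it covers only $\kappa\lesssim n/\log n$.

Under (A3), the exact-value bound of [13] holds with $\kappa$ replaced by $\min(\kappa,G^2\varepsilon^{-2})$. It is therefore linear in $D$ only for $G\ge\varepsilon\sqrt\kappa$. Xia and Yuan ask whether linear dependence on $D$ becomes optimal above some dimension threshold.

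Table 2 summarizes our results. The implied constants and $C$ are absolute.

| assumptions | queries | complexity of (1) |
|---|---|---|
| (A1), (A2) | values or lines | $\Theta(n\kappa)$ |
| (A1), (A2) | dimension $d\le n/20$ | $\Theta(n\kappa/(d+1))$ |
| (A1)–(A3), $G\ge C\varepsilon\kappa^{50/n}(\log\kappa)^8$ | dimension $d\le n/20$ | $\Theta(n\kappa/(d+1))$ |
| (A1)–(A3), $1+4G/\varepsilon\le\kappa^{1/(2n)}$ | values | $O(n+\sqrt\kappa\log\kappa)$ |

Table 2: Results for $n\ge100$, $\kappa$ above an absolute constant, and success probability $1-\eta>2^{-n}\kappa^{-1/2}$ (present paper)

The first three rows also hold for the goal $\|g\|\le\varepsilon$. Their upper bound is the classical one for finite differences; the lower bound is new. The third row answers the question of [13] for exact values, in the stated range of $G$. The last row shows that the exponent in this range has the right order $1/n$.

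The threshold 100 and the constants have not been optimized. Some threshold is needed, since Hollender & Zampetakis [9] find small gradients for $n=2$ with $O(\varepsilon^{-1})$ values. The convex cases of [10] are not treated here.

### 1.2 Outline of the construction

We write $x=(t,y)\in\mathbb R\times\mathbb R^k$ with $k=n-1\ge99$, and call $t$ the time. The test function decreases with $t$ on the floor of a random tube and increases with $t$ outside the tube. On the wall in between, the $y$-gradient keeps the gradient away from zero.

The wall grows in height as $t$ increases, so (A1) forces it to become wide. A wide moving wall would be easy to follow. We therefore split it into a high outer wall that stays at rest and a low inner wall that becomes narrow and moves on. Later the ground between them is raised until the outer wall disappears. We repeat this on many scales, in such a way that a fixed fraction of the time is spent on the finest one. There each move takes $\Omega(n/(d+1))$ queries to follow.

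A hidden path in a landscape that slopes back to its start is a classical device in local search; see Aldous [2], Aaronson [1] and, for the use of a clock coordinate, Zhang [15]. Smooth versions are due to Vavasis [12] and Bubeck & Mikulincer [3]. The reduction of exact values to linear measurements of a random direction is used in [13], which also contains recursive constructions of a different kind. Lower bounds for exact values in the convex case are given in [14].

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $B(q,\rho)$ is the closed ball in $\mathbb R^k$ with center $q$ and radius $\rho$.

## 2 Walls and scales

### 2.1 A moving wall

Let $\sigma(s)=0$ for $s\le0$, $\sigma(s)=1$ for $s\ge1$, and
$$\sigma(s)=\Big(1+\exp\Big(\frac1s-\frac1{1-s}\Big)\Big)^{-1}\qquad(0<s<1).$$
Then $\sigma$ is $C^\infty$, and $\sigma(1-s)=1-\sigma(s)$. On $(0,1)$ we have $\sigma'=\sigma(1-\sigma)(s^{-2}+(1-s)^{-2})$. Hence $\sigma'\ge8\sigma(1-\sigma)$ everywhere.

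The **wall** with center $q$ and radius $\rho$ is the function
$$W_{q,\rho}(y):=\sigma\big(2\|y-q\|/\rho-1\big).$$
It vanishes for $\|y-q\|\le\rho/2$ and equals 1 for $\|y-q\|\ge\rho$. The inequality for $\sigma'$ gives
$$\|\nabla W_{q,\rho}(y)\|\ge4W_{q,\rho}(y)/\rho\qquad\text{if }W_{q,\rho}(y)\le\tfrac34.\tag{2}$$

**2.1 Proposition.** *Let $K\ge1$, and let $h>0$, $\rho>0$ and $q$ be smooth functions of $t$ with*
$$2\le\dot h\le Kh/\rho,\qquad\|\dot q\|+|\dot\rho|\le K.\tag{3}$$
*Let $S(y)$ be smooth and a nondecreasing function of $\|y\|$, and suppose that $S\equiv0$ or $q\equiv0$. Then*
$$\Phi(t,y):=-t+h(t)W_{q(t),\rho(t)}(y)+S(y)$$
*satisfies $\|\nabla\Phi\|\ge1/(4K)$ everywhere.*

*Proof.* Put $w:=W_{q,\rho}(y)$ and $\gamma:=h\|\nabla_yW_{q,\rho}(y)\|$. If $S\not\equiv0$, the $y$-gradients of the wall and of $S$ are nonnegative multiples of $y$. Thus $\|\nabla_y\Phi\|\ge\gamma$ in both cases, and we may assume $K\gamma<\frac14$.

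The wall varies only where $\|y-q\|\le\rho$, so the chain rule gives
$$|\partial_t\Phi+1-\dot hw|\le\gamma(\|\dot q\|+|\dot\rho|)<\tfrac14.$$
If $w\ge\frac34$ then $\dot hw\ge\frac32$, hence $\partial_t\Phi\ge\frac14$. Otherwise (2) and (3) give $\dot hw\le K\gamma/4<\frac1{16}$, hence $\partial_t\Phi\le-\frac12$. □

### 2.2 Choice of the radii

With $M:=2^{200}$ and $R_{-1}:=1$, define
$$\mu_\ell:=\big\lceil M(\ell+1)^2R_{\ell-1}^{6/k}\big\rceil,\qquad R_\ell:=\mu_\ell R_{\ell-1}\qquad(\ell\ge0).\tag{4}$$

**2.2 Proposition.** *For all $\ell\ge0$,*
$$M\le\mu_\ell\le\mu_{\ell+1}\le\mu_\ell^{8/7},\qquad\sum_{i\ge0}\mu_i^{-1}\le2/M,\tag{5}$$
$$\mu_{\ell+3}\le\mu_\ell^{3/2},\qquad R_{\ell+3}\le\mu_\ell^{5+k/6}.\tag{6}$$
*Moreover,*
$$R_{i+4}\le CR_i^2\qquad(i\ge-1).\tag{7}$$

*Proof.* Since $6/k\le1/8$ and $M^{1/56}\ge8$,
$$\mu_{\ell+1}\le2M(\ell+2)^2R_{\ell-1}^{6/k}\mu_\ell^{6/k}\le8\mu_\ell^{9/8}\le\mu_\ell^{8/7}.$$
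The other parts of (5) are immediate from (4).

We have $(8/7)^3<3/2$ and $\sum_{r=0}^3(8/7)^r<5$. Hence $\mu_{\ell+3}\le\mu_\ell^{3/2}$ and $R_{\ell+3}\le\mu_\ell^5R_{\ell-1}$. Since $R_{\ell-1}\le\mu_\ell^{k/6}$ by (4), this proves (6).

It also gives $R_{i+4}/R_i\le\mu_{i+1}^5\le\mu_i^{40/7}$ for $i\ge0$. For $i\ge9$, (5) yields $R_i\ge\mu_i^s$ with $s=\sum_{r=0}^9(7/8)^r>40/7$, so $R_{i+4}\le R_i^2$. For $i\le8$ we have $R_{i+4}\le R_{12}$, which is bounded independently of $k$ by (5) and $\mu_0=M$. □

## 3 A random test function

### 3.1 Links

The time axis will be divided into phases. Within a phase $[t_0,t_1]$ we write
$$\theta:=\sigma\big((t-t_0)/(t_1-t_0)\big).$$
A wall **moves** from $(q',\rho')$ to $(q'',\rho'')$ during this phase if its center and radius are
$$(q(t),\rho(t))=(1-\theta)(q',\rho')+\theta(q'',\rho'').$$
The moving ball $B(q(t),\rho(t))$ stays in the convex hull of its initial and final positions.

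**3.1 Construction.** A **link** of level $\ell\ge0$ and height $a\in[R_{\ell+3},5R_{\ell+3}]$ is a random function $U$ on $[0,T]\times\mathbb R^k$, together with a random **exit** $e$ of norm $R_\ell/4$.

*Level 0.* The duration is $T=T_0:=R_2$, and $e$ is uniform on the sphere of radius $R_0/4$ about $0$. We put $U:=(a+2t)W$, where $W$ moves from $(0,R_0)$ to $(e,R_{-1})$ during $[0,T_0]$. Links of level 0 are called full.

*Level $\ell\ge1$.* Choose a number $m$ of stages with $2\le m\le\mu_{\ell+2}$. The link is **full** if $m=\mu_{\ell+2}$, and its duration is then denoted by $T_\ell$. Put
$$b(t):=R_{\ell+2}+2t,\qquad A:=a-R_{\ell+2}.$$
Let $q_1:=0$, let $q_2,\dots,q_{m+1}$ be uniform on the sphere of radius $R_\ell/4$ about $0$, and put $e:=q_{m+1}$. The link consists of the following consecutive phases.

(i) The **opening** lasts $R_\ell$. Here $U=AW_{0,R_\ell}+bW$, where $W$ moves from $(0,R_\ell)$ to $(0,R_{\ell-1})$.

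(ii) For $j=1,\dots,m$, stage $j$ has two parts.

- **Sublink $j$** starts at a time $t_j$ and lasts $T_{\ell-1}$. Here
$$U(t,y)=AW_{0,R_\ell}(y)+U_j(t-t_j,y-q_j),$$
where $U_j$ is a full link of level $\ell-1$ and height $b(t_j)$, with exit $e_j$.
- **Transfer $j$** lasts $R_\ell$. Here $U=AW_{0,R_\ell}+bW$, where $W$ moves from $(q_j+e_j,R_{\ell-2})$ to $(q_{j+1},R_{\ell-1})$.

(iii) The **closing** lasts $R_{\ell+1}$. Here
$$U=A(1-\theta)W_{0,R_\ell}+(b+A\theta)W_{e,R_{\ell-1}}.$$

The centers $q_2,\dots,q_{m+1}$ and the links $U_1,\dots,U_m$ are mutually independent.

All durations and heights are deterministic, and
$$T=m(T_{\ell-1}+R_\ell)+R_\ell+R_{\ell+1}.$$
For full links this gives $T_\ell/R_{\ell+2}\le T_{\ell-1}/R_{\ell+1}+3/\mu_{\ell+1}$. Hence $T_\ell\le2R_{\ell+2}$ by (5), and every link of level $\ell\ge1$ satisfies
$$R_{\ell+1}\le T\le\min(4mR_{\ell+1},\,2R_{\ell+2}).\tag{8}$$
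In particular $R_{\ell+2}\le b\le5R_{\ell+2}$, so the heights of the sublinks are admissible.

**3.2 Proposition.** *There is an absolute constant $c_1\in(0,\frac14]$ such that every realization of a link of level $\ell$ has the following properties.*

*(i) $U$ is nonnegative and $C^\infty$, and $U=a+2t$ for $\|y\|\ge R_\ell$. It agrees to all orders with $(a+2t)W_{0,R_\ell}$ at $t=0$, and with $(a+2t)W_{e,R_{\ell-1}}$ at $t=T$.*

*(ii) $\|\nabla^2U\|\le C$ and $\|\nabla U\|\le C\mu_{\ell+3}^4$.*

*(iii) $\|\nabla(U-t)\|\ge c_1$. For $\ell\ge1$ we also have $\|\nabla(U-t+\omega)\|\ge c_1$ whenever $\omega(y)$ is smooth, a nondecreasing function of $\|y\|$, and zero on $B(0,R_\ell/2)$.*

*Proof.* We use induction on $\ell$.

(i) All derivatives of $\theta$ vanish at the ends of a phase. By induction, the inner term of sublink $j$ starts as $bW_{q_j,R_{\ell-1}}$ and ends as $bW_{q_j+e_j,R_{\ell-2}}$. Thus consecutive phases match to all orders. The remaining assertions follow from $A\ge0$ and $A+b=a+2t$, since all balls involved lie in $B(0,R_\ell)$.

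After the opening, the balls $B(q_j,R_{\ell-1})$ and the moving balls all lie in $B(0,R_\ell/3)$. Therefore, after the opening:

(a) For $\|y\|<R_\ell/2$, the outer wall $W_{0,R_\ell}$ and $\omega$ vanish.

(b) For $\|y\|>R_\ell/3$, the inner term equals $b$, or $b+A\theta$ during the closing.

(ii) During a sublink, (a) and (b) show that $U$ is locally either a translate of $U_j$ or equal to $AW_{0,R_\ell}+b$. Hence the bounds of different levels do not add up. It suffices to bound the terms $h(t)W_{q(t),\rho(t)}(y)$ that appear explicitly in Construction 3.1, of which there are at most two at any time.

Assign to such a term the index

- $i=-1$ at level 0,
- $i=\ell-2$ for the term $bW$ in an opening or a transfer,
- $i=\ell-1$ for the outer wall and for both terms of the closing.

In each case,
$$R_i\le\rho\le R_\ell,\qquad0\le h\le7R_{i+4}.$$
Every phase lasts at least $R_\ell$, and $q$ and $\rho$ change by at most $R_\ell$ during it. Thus
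$$\|\dot q\|+|\dot\rho|\le C,\qquad\|\ddot q\|+|\ddot\rho|\le C/\rho,\qquad|h^{(r)}|\le CR_{i+4}R_i^{-r}\quad(r=0,1,2).$$

The wall is the composition of $v\mapsto\sigma(2\|v\|-1)$ with $v=(y-q(t))/\rho(t)$. The first two derivatives of the former are bounded in operator norm independently of $k$, and vanish for $\|v\|\ge1$. Where $\|v\|\le1$, the $r$th derivative of the latter is bounded by $C\rho^{-r}$ for $r=1,2$. Hence
$$\|\nabla^r(hW)\|\le CR_{i+4}R_i^{-r}\qquad(r=1,2).$$
Now (ii) follows from (7) and $R_{i+4}/R_i\le\mu_{\ell+3}^4$.

(iii) The inner wall satisfies (3) with an absolute constant $K$. At level 0, in an opening and in a transfer, this holds because $\dot h=2$ and $h\ge\rho$. In the closing we have $h=b+A\theta$, and (5), (6) give
$$2\le\dot h\le C\mu_{\ell+2}\mu_{\ell+3}\le C\mu_\ell\mu_{\ell+1}\mu_{\ell+2}=CR_{\ell+2}/R_{\ell-1}\le Ch/\rho.$$

Put $c_1:=1/(4K)$. Proposition 2.1 settles level 0 with $S=0$, and the opening with $S=AW_{0,R_\ell}+\omega$.

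Consider a later time. If $\|y\|<R_\ell/2$, then by (a) either the induction hypothesis or Proposition 2.1 with $S=0$ applies. If $\|y\|\ge R_\ell/2$, then by (b) the derivative $\partial_tU$ equals $2$ or $2+A\dot\theta(1-W_{0,R_\ell})$. Hence $\partial_t(U-t+\omega)\ge1$. □

### 3.2 Completing the function

Take a link of level $\ell\ge1$ with $m$ stages and height $a=R_{\ell+3}$. Define
$$\psi(s):=2\int_0^s\sigma(r)\,dr,\qquad\omega(y):=\int_0^{\|y\|}\sigma(2r/R_\ell-1)\,dr.$$
The function $\psi$ is convex, vanishes for $s\le0$, and equals $2s-1$ for $s\ge1$. Extend $U$ to all times by
$$U(t,y):=\begin{cases}\big(a-1+\psi(t+1)\big)W_{0,R_\ell}(y)&\text{if }t\le0,\\[2pt] \psi(t-2T)+\big(a+2t-\psi(t-2T)\big)W_{e,R_{\ell-1}}(y)&\text{if }t\ge T,\end{cases}$$
and put
$$F(t,y):=U(t,y)-t+\omega(y).\tag{9}$$

**3.3 Theorem.** *There is an absolute constant $L_1$ such that every realization of $F$ has the following properties.*

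*(i) $F$ is $C^\infty$, with $\|\nabla^2F\|\le L_1$ and $\|\nabla F\|\le C\mu_{\ell+3}^4$.*

*(ii) $F(0)=0$, the level sets of $F$ are bounded, and $-2T-1\le\min F\le-2T$.*

*(iii) If $\|\nabla F(x)\|<c_1$ then $F(x)\le-\frac32T$. Every stationary point is a global minimizer.*

*(iv) If $\|y-e\|\ge R_{\ell-1}$ then $F(t,y)\ge-T$ for all $t$, and $F(t,y)=a+t+\omega(y)$ for $t\ge T$.*

*Proof.* (i) The pieces match to all orders by Proposition 3.2(i). The two added walls are at rest and have radius at least $R_{\ell-1}$. Their heights lie in $[0,7R_{\ell+3}]$ and have first and second derivatives bounded by $C$. The first and second derivatives of $\psi$ and $\omega$ are also bounded by $C$. Thus (i) follows from (7) and Proposition 3.2(ii).

(ii) Clearly $F(0)=0$ and $F(2T,e)=-2T$. Everywhere,
$$F(t,y)\ge\psi(t-2T)-t+\omega(y).\tag{10}$$
The right-hand side is at least $-2T-1$ and tends to infinity with $\|(t,y)\|$.

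(iii) For $t\le0$, put $w:=W_{0,R_\ell}(y)$. Then $\|\nabla_yF\|\ge\|\nabla\omega\|=w$ and $\partial_tF\le-1+2w$. Hence $\|\nabla F\|\ge\frac13$.

For $0\le t\le T$, Proposition 3.2(iii) gives $\|\nabla F\|\ge c_1$. For $T\le t\le2T$, the same bound follows from Proposition 2.1 if $\|y\|<R_\ell/2$, and from $\partial_tF=1$ otherwise.

Now let $t\ge2T$ and $\|\nabla F\|<c_1$. Put $w:=W_{e,R_{\ell-1}}(y)$ and $h:=a+2t-\psi(t-2T)$. Then
$$\partial_tF=-1+2w+(1-w)\psi'(t-2T).$$
This forces $w<\frac34$ and $t\le2T+1$. In particular $\omega$ vanishes near $y$, and (2) gives $hw\le R_{\ell-1}$. By (8),
$$F\le-2T+1+R_{\ell-1}\le-\tfrac32T.$$
If $\nabla F=0$, then (2) gives $w=0$, and so $\psi'(t-2T)=1$. Such a point minimizes the right-hand side of (10) and gives equality there.

(iv) For $t\le T$ we have $F\ge-t\ge-T$. For $t\ge T$ the wall equals 1, so $F=a+t+\omega>0$. □

## 4 Complexity analysis

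Fix an integer $d$ with $0\le d\le n/20$.

### 4.1 Finding the exit of a link

A **link query** names an affine subspace $Y\subseteq\mathbb R^k$ by $d+1$ spanning points, and receives the restriction of $U$ to $[0,T]\times Y$. For a link of level $\ell$, the query **finds the exit** if
$$\operatorname{dist}(e,Y)\le\tau_\ell:=R_\ell/\sqrt{\mu_\ell}=R_{\ell-1}\sqrt{\mu_\ell}.$$

The **budget** of a link of level 0 is $N_0:=\lfloor k/(2d+2)\rfloor\ge2$. The budget of a link of level $\ell\ge1$ with $m$ stages is $(m-1)N_{\ell-1}$. For a full link it is denoted by $N_\ell$. Since $N_\ell=N_0\prod_{i=3}^{\ell+2}(\mu_i-1)$, (5) gives
$$\frac{N_0R_{\ell+2}}{2R_2}\le N_\ell\le kR_{\ell+2}.\tag{11}$$

**4.1 Proposition.** *Consider a link of level $\ell$ with budget $N$. Any algorithm that makes at most $N$ link queries finds the exit with probability at most $p_\ell:=\mu_\ell^{-k/6}$.*

*Proof.* After conditioning on the seed, we may assume that the algorithm is deterministic and makes exactly $N$ queries. We use induction on $\ell$.

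At level 0, the value $U(t,y)$ depends on $e$ only through
$$\|y-\theta e\|^2=\|y\|^2-2\theta y^Te+\theta^2R_0^2/16.$$
An answer is therefore determined by the inner products of $e$ with the $d+1$ points of the query. There are at most $k/2$ such points in total. Proposition A.1 with $s=4/\sqrt M$ bounds the probability by $(8/\sqrt M)^{k/2}\le p_0$.

Now let $\ell\ge1$, and write $\mu:=\mu_{\ell-1}$.

STEP 1: *A modified oracle.* For times after the opening, define the deterministic function
$$U^\circ:=\begin{cases}AW_{0,R_\ell}+b&\text{during the stages},\\ A(1-\theta)W_{0,R_\ell}+b+A\theta&\text{during the closing}.\end{cases}$$
We have $U(t,y)=U^\circ(t,y)$ unless $y$ lies in the **active ball** at time $t$. This is $B(q_i,R_{\ell-1})$ during sublink $i$, the moving ball during a transfer, and $B(q_{m+1},R_{\ell-1})$ during the closing.

The modified oracle keeps a counter $j$, initially 1. A query $Y$ **advances** if
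$$\operatorname{dist}(q_j+e_j,Y)\le\tau_{\ell-1}.$$

- A query that does not advance is answered with $U$ up to the end of sublink $j$, and with $U^\circ$ at all later times.
- An advancing query is answered with $U$ up to the end of transfer $j$, and with $U^\circ$ at all later times. Then $j$ is increased by one.

We run the algorithm with this oracle, extending it in a fixed way to answers that no link can produce. The run ends after $N$ queries, or when the counter reaches $m+1$.

The oracle uses $q_{j+1}$ for the first time when it answers the query that advances from $j$. Consequently:

($*$) For fixed $\nu$ and $j$, the event that query number $\nu$ is made with counter $j$ is determined by $q_1,\dots,q_j$ and $U_1,\dots,U_j$. On this event, the query itself is determined by the same data.

STEP 2: *Wrong answers are unlikely.* Put $r:=3R_\ell/\sqrt\mu$, so that $r\ge\tau_\ell\ge R_{\ell-1}$. Call a query $Y$ made with counter $j$ **lucky** if, for some $i\in\{j,\dots,m\}$,
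$$\operatorname{dist}\big(q_{i+1},\operatorname{span}(Y\cup\{q_i+e_i\})\big)\le r.\tag{12}$$

We claim that a query that is not lucky is answered correctly and does not find the exit. For such a query, $\operatorname{dist}(q_i,Y)>r$ whenever $j<i\le m+1$. So it does not find the exit, and it misses the active balls of all later sublinks and of the closing.

It remains to consider a transfer $i$ on which the oracle uses $U^\circ$. Here
$$\operatorname{dist}(q_i+e_i,Y)>\tau_{\ell-1}.$$
For $i=j$ this holds because the query does not advance. For $i>j$ it follows from $r-\|e_i\|\ge\frac34R_{\ell-1}>\tau_{\ell-1}$.

Suppose that some $y\in Y$ lies in the moving ball at some time of this transfer. The radius of that ball satisfies $\rho\le R_{\ell-2}+\theta R_{\ell-1}$, so
$$\tau_{\ell-1}<\|y-q_i-e_i\|\le\rho+\theta\|q_{i+1}-q_i-e_i\|\le R_{\ell-2}+\theta R_\ell.$$
Since $\tau_{\ell-1}=R_{\ell-2}\sqrt\mu$, we get $\theta\ge R_{\ell-2}\sqrt\mu/(2R_\ell)$. Therefore
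$$\Big\|q_{i+1}-\frac{y-(1-\theta)(q_i+e_i)}{\theta}\Big\|\le\frac\rho\theta\le\frac{2R_\ell}{\sqrt\mu}+R_{\ell-1}\le r.$$
This implies (12), a contradiction. The claim is proved.

To bound the probability of (12), fix $\nu$ and $j\le i$, and condition on all random data except $q_{i+1}$. By ($*$), this decides whether query $\nu$ is made with counter $j$. If it is, the span in (12) is a fixed subspace of dimension at most $d+2$. By Proposition A.1, the conditional probability of (12) is at most $2^{k/2}(12/\sqrt\mu)^{k-d-2}$.

For fixed $\nu$, the events belonging to different $j$ are disjoint. Moreover, $m\le\mu^{3/2}$ and $N\le k\mu^{5+k/6}$ by (6) and (11). Hence a lucky query occurs with probability at most
$$Nm\,2^{k/2}\Big(\frac{12}{\sqrt\mu}\Big)^{k-d-2}\le k\,17^k\mu^{15/2+d/2-k/3}\le\tfrac12\mu^{-k/5}.\tag{13}$$
In the last step we used $2k\,17^k\le32^k\le\mu^{k/40}$, and the inequality $15/2+d/2-k/3\le-0.23k$, valid for $k\ge99$ and $d\le(k+1)/20$.

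STEP 3: *The counter is slow.* Let $E_j$ be the event that the counter reaches $j+1$ and at most $N_{\ell-1}$ queries are made with counter $j$. Let $\mathcal G_j$ be the $\sigma$-algebra generated by $q_1,\dots,q_{m+1}$ and $U_1,\dots,U_j$. Then $E_j\in\mathcal G_j$.

Condition on $\mathcal G_{j-1}$. This fixes the run until the counter reaches $j$, if it ever does, and leaves the distribution of $U_j$ unchanged. From then on, the answer to a non-advancing query $Y$ can be computed from the single link query $Y-q_j$ to $U_j$.

Answering every query in this way defines an algorithm for $U_j$. Its queries correspond to those of our run up to and including the first advancing one. A query $Y$ advances exactly when $Y-q_j$ finds the exit of $U_j$. By induction,
$$\Pr(E_j\mid\mathcal G_{j-1})\le p_{\ell-1}.$$

If the counter reaches $m+1$ within $N=(m-1)N_{\ell-1}$ queries, then at least two of the events $E_j$ occur. The probability of this is at most
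$$\binom m2p_{\ell-1}^2\le\tfrac12\mu^{3-k/3}\le\tfrac12\mu^{-k/5}.\tag{14}$$

Outside the events bounded in (13) and (14), all $N$ queries are made and answered correctly, and none finds the exit. The modified run is then the true run. Finally, (5) gives $\mu^{-k/5}\le\mu_\ell^{-7k/40}\le p_\ell$. □

### 4.2 The lower bound

**4.2 Theorem.** *There are absolute constants $c_0,C_0,\kappa_0>0$ with the following property. Let $n\ge100$, and let $L,D,\varepsilon>0$ satisfy $\kappa=LD\varepsilon^{-2}\ge\kappa_0$. Then there is a random function $f:\mathbb R^n\to\mathbb R$ such that:*

*(i) Every realization is $C^\infty$, has bounded level sets, and has no stationary points other than global minimizers. It satisfies (A1), (A2), and (A3) with*
$$G=G_0:=C_0\,\varepsilon\,\kappa^{50/n}(\log\kappa)^8.$$

*(ii) Let $0\le d\le n/20$, and let a randomized algorithm make at most $c_0n\kappa/(d+1)$ queries of dimension $d$. With probability at least $1-2^{-n}\kappa^{-1/2}$, its output and all points $x$ of all queried subspaces satisfy*
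$$f(x)>f_\varepsilon,\qquad\|g(x)\|>\varepsilon,\qquad f(x)-\widehat f\ge\tfrac12(f_0-\widehat f).\tag{15}$$

*Proof.* Put
$$\alpha:=\frac{4L_1\varepsilon^2}{c_1^2L},\qquad\beta:=\frac{2L_1\varepsilon}{c_1L},\qquad P:=\frac D{9\alpha}=\frac{c_1^2}{36L_1}\,\kappa.$$
For $\kappa_0$ large enough we have $P\ge2R_2$. Choose $\ell\ge1$ with $2R_{\ell+1}\le P<2R_{\ell+2}$, and put $m:=\min(\lfloor P/R_{\ell+1}\rfloor,\mu_{\ell+2})$. Then
$$2\le m\le\mu_{\ell+2},\qquad P/2\le mR_{\ell+1}\le P.\tag{16}$$
Let $F$ be the function (9) for these $\ell$ and $m$, and define
$$f(x):=\alpha F(x/\beta),\qquad\text{so that}\qquad g(x)=\frac{2\varepsilon}{c_1}\nabla F(x/\beta).$$

(i) Since $\alpha L_1/\beta^2=L$, (A1) holds. By (8) and (16),
$$f_0-\widehat f\le\alpha(2T+1)\le9\alpha P=D.$$
We have $\ell\le C\log\kappa$, and $R_{\ell+2}\le CR_{\ell+1}^2\le C\kappa^2$ by (7). Thus (4) gives
$$\mu_{\ell+3}^4\le C(\log\kappa)^8\kappa^{48/k}.$$
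As $48/k\le50/n$, the remaining assertions follow from Theorem 3.3.

(ii) By (11) and (16), the budget of the link is
$$N=(m-1)N_{\ell-1}\ge\frac{N_0P}{8R_2}\ge\frac{cn\kappa}{d+1}.$$
Since $N\ge2$, we can choose $c_0$ so that the algorithm makes at most $N-1$ queries. We count its output as one more query.

After division by $\beta$, a queried subspace is contained in $\mathbb R\times Y$, where $Y$ is its projection to $\mathbb R^k$. For $t\le0$ the function $F$ is deterministic. Hence, by Theorem 3.3(iv), the restriction of $F$ to $\mathbb R\times Y$ can be computed from the link query $Y$, unless that query finds the exit.

So an algorithm for the link reproduces the given algorithm up to and including the first query that finds the exit. By Proposition 4.1, such a query occurs with probability at most $p_\ell$.

Suppose that none occurs. By Theorem 3.3(iv), all points in question have $f(x)\ge-\alpha T$. By Theorem 3.3(iii), every point with $\|g\|\le\varepsilon$ has $f\le-\frac32\alpha T$. This proves the first two inequalities in (15). The third follows from $f_0=0$ and $\widehat f\le-2\alpha T$.

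Finally, (6) gives $P/2<R_{\ell+2}\le\mu_\ell^{k/4}$. Hence, for $\kappa_0$ large enough,
$$p_\ell=\mu_\ell^{-k/60}\mu_\ell^{-3k/20}\le M^{-k/60}(P/2)^{-3/5}\le2^{-n}\kappa^{-1/2}.\qquad\square$$

### 4.3 The matching upper bound

The following bound for gradient descent with finite differences is well known. We include the proof to fix the constants.

**4.3 Proposition.** *Under (A1) and (A2), a deterministic algorithm finds a point with $f(x)\le f_0$ and $\|g(x)\|\le\varepsilon$ using at most*
$$\Big\lceil\frac{n+1}{d+1}\Big\rceil(11\kappa+1)$$
*queries of dimension $d$.*

*Proof.* Forward differences with step $\varepsilon/(2L\sqrt n)$ give a vector $\widetilde g$ with $\|\widetilde g-g(x)\|\le\varepsilon/4$. They use $n+1$ points, and one query covers any $d+1$ of these. Stop if $\|\widetilde g\|\le3\varepsilon/4$. Otherwise the step $-\widetilde g/L$ decreases $f$ by at least
$$\frac1L\Big(\frac{\|\widetilde g\|^2}2-\frac{\varepsilon\|\widetilde g\|}4\Big)\ge\frac{3\varepsilon^2}{32L}>\frac{\varepsilon^2}{11L}.\tag{17}$$
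By (A2), this happens at most $11\kappa$ times. □

**4.4 Corollary.** *Let $n\ge100$, $0\le d\le n/20$, $\kappa\ge\kappa_0$, and $0\le\eta<1-2^{-n}\kappa^{-1/2}$. The least number of queries of dimension $d$ with which some algorithm reaches (1) with probability $\ge1-\eta$, for every $f$ satisfying (A1) and (A2), is*
$$\Theta\Big(\frac{n}{d+1}\cdot\frac{LD}{\varepsilon^2}\Big),$$
*with absolute constants. The same holds for the goal $\|g\|\le\varepsilon$. Both statements remain true if (A3) is imposed with $G\ge G_0$.*

*Proof.* An algorithm that succeeds with probability $\ge1-\eta$ on every admissible function also does so on the random function of Theorem 4.2. This gives the lower bound. The upper bound is Proposition 4.3. □

For $d=1$, the corollary applies to every method composed of line searches, and in particular to *VSBBO*. Under its hypotheses, no choice of directions, step sizes or extrapolation rules reduces the worst case number of line searches below the order $n\varepsilon^{-2}$.

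### 4.4 The case of small gradients

For fixed $n$, the ratio $G_0/\varepsilon$ grows like a power of $\kappa$ with exponent of order $1/n$. This cannot be avoided, since for smaller gradients a grid search reaches (1) much faster.

**4.5 Theorem.** *Assume (A1)–(A3) and $\kappa\ge2$. A deterministic algorithm reaches (1) with at most*
$$(1+4G/\varepsilon)^n\lceil\log_2\kappa\rceil+12(n+1)$$
*function evaluations. In particular, $O(n+\sqrt\kappa\log\kappa)$ evaluations suffice if $1+4G/\varepsilon\le\kappa^{1/(2n)}$.*

*Proof.* By Proposition 4.3, the set in (1) is nonempty, so $\widehat f\le f_\varepsilon\le f_0$. Suppose that we know a point $x$ with
$$f(x)\le\min(f_0,\,f_\varepsilon+\Delta).\tag{18}$$
Initially this holds with $x=0$ and $\Delta=D$.

As in Ekeland's variational principle [6], let $x'$ minimize the continuous coercive function
$$u\mapsto\max(f(u),f_\varepsilon)+\varepsilon\|u-x\|.$$
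Comparison with $u=x$ gives $f(x')\le f_0$ and $\|x'-x\|\le\Delta/\varepsilon$. If $f(x')>f_\varepsilon$, minimality would imply $\|g(x')\|\le\varepsilon$, contradicting the definition of $f_\varepsilon$. Hence $f(x')\le f_\varepsilon$.

In the ball of radius $\Delta/\varepsilon$ about $x$, choose a maximal $\Delta/(2G)$-separated set containing $x$. By comparing volumes, it has at most $(1+4G/\varepsilon)^n$ points. One of them is within $\Delta/(2G)$ of $x'$. By (A3), the best point of the set therefore satisfies (18) with $\Delta/2$ in place of $\Delta$.

After $\lceil\log_2\kappa\rceil$ such rounds we have $\Delta\le\varepsilon^2/L$. Now perform at most 11 iterations of the method in Proposition 4.3. If it stops, its point satisfies (1). Otherwise, by (17), it decreases $f$ by more than $\varepsilon^2/L$, and (1) holds again. □

## A Appendix: Distance of a random unit vector from a subspace

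The following estimate is standard. The exponential moment argument is that of Dasgupta & Gupta [5].

**A.1 Proposition.** *Let $v$ be uniform on the unit sphere of $\mathbb R^k$, and let $r<k$. Let $y_1,\dots,y_r\in\mathbb R^k$, where each $y_i$ is a measurable function of $y_1^Tv,\dots,y_{i-1}^Tv$; in particular, the $y_i$ may be fixed. Then for $0<s\le1$,*
$$\Pr\big(\operatorname{dist}(v,\operatorname{span}(y_1,\dots,y_r))\le s\big)\le2^{k/2}s^{k-r}.$$

*Proof.* Apply Gram–Schmidt orthogonalization, completed by a fixed rule in case of linear dependence. This gives orthonormal vectors $w_1,\dots,w_r$ with $y_i\in\operatorname{span}(w_1,\dots,w_i)$, where $w_i$ is a function of $w_1^Tv,\dots,w_{i-1}^Tv$.

Given these $i-1$ numbers, the component of $v$ orthogonal to $w_1,\dots,w_{i-1}$ is uniform on a sphere in the orthogonal complement. This follows by induction from rotational invariance. Hence $(w_1^Tv,\dots,w_r^Tv)$ has the same distribution as the first $r$ coordinates of $v$.

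The squared distance from $v$ to $\operatorname{span}(w_1,\dots,w_r)$ is therefore distributed as $X/(X+Z)$, where $X$ and $Z$ are independent $\chi^2$ variables with $k-r$ and $r$ degrees of freedom. By Markov's inequality,
$$\Pr\big(X\le s^2(X+Z)\big)\le\mathbf E\exp\Big(\frac{Z+X-s^{-2}X}4\Big)=2^{r/2}\Big(\frac{1+s^{-2}}2\Big)^{-(k-r)/2}\le2^{k/2}s^{k-r}.\qquad\square$$
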